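# Stability and Instability of the $L^2$ Projection on Adaptive Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of the unregularized sparse grid density estimator is the $L^2$ projection of the density. On regular sparse grids, the $L^p$ norms of this projection grow at most like a power of the level. We show that this fails for spatially adaptive sparse grids, that is, for sets of hierarchical hat functions that include boundary points and are closed under ancestors. In every dimension $d\ge2$ and for every $\varepsilon>0$, there are such grids with $N$ points and level $O(\log^2N)$ whose projection has $L^1$ and $L^\infty$ norm at least $N^{1-\varepsilon}$. For $d\ge3$ and every $p\ne2$, the $L^p$ norm can be exponential in the level $\ell$, on grids with $O(\ell^3)$ points. For $d\ge3$ we also give one smooth positive density whose projections take exponentially large negative values along a nested, exhaustive sequence of grids. These grids are specially constructed. Finally, we prove that a grading rule restores a bound polynomial in the level, while enlarging the grid by a factor that depends only on $d$.

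## 1 Introduction

Let $\boldsymbol x_1,\dots,\boldsymbol x_M$ be independent samples from a density $f$ on $[0,1]^d$. Peherstorfer, Pflüger and Bungartz [12], building on [9], estimate $f$ by a Galerkin method on a spatially adaptive sparse grid [2, 13]. The estimate need not be non-negative. They expect the negative values to be small because the interpolation error is small, and a procedure for removing such values is developed in [8]. To pass from the interpolation error to the values of the estimator, one needs the $L^2$ projection onto the sparse grid space to be stable in the maximum norm. The same operator norm governs the bias in total variation.

This stability question is classical for other spaces. For linear splines on any partition of an interval, the norm is at most $3$ [3]. De Boor's conjecture, proved by Shadrin [14], gives a mesh-independent bound for every degree. Tensor product grids inherit these bounds, and regular sparse grids lose only a power of the level. For triangulations there is no uniform bound, as Oswald showed with degenerating triangles [11], while shape regularity and grading give positive results [4, 5, 6]. None of this applies to adaptive sparse grids, which superpose cells of all aspect ratios. We know of no earlier stability theorem or counterexample for general grids of this kind.

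We consider piecewise multilinear grids with boundary points that are closed under hierarchical ancestors, and prove the following.

- For every $d\ge2$, no power of the level bounds the $L^1$ or $L^\infty$ norm of the projection. The norm can be almost as large as the number of grid points.
- For $d\ge3$ and every $p\neq2$, the $L^p$ norm can grow exponentially in the level, and hence faster than any power of the number of points of the grids we construct. Up to the constant in the exponent, no faster growth in the level is possible.
- For $d\ge3$, divergence in the maximum norm occurs for a fixed $C^\infty$ density with values in $[1/2,3/2]$. Along suitable grids and sample sizes, the unregularized estimator converges in $L^2$, yet its minimum tends to $-\infty$ at least like a power of $M$.
- Every grid is contained in a graded grid of the same level and comparable size, on which all $L^p$ norms are $O((\ell+1)^d)$.

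We do not claim that the refinement criterion of [12] produces the unstable grids, and we do not treat a fixed positive regularization parameter.

The lower bounds use grids that are refined towards a hyperplane to very different depths from its two sides. In three dimensions the projection then becomes a weighted least squares problem for the cycles of a two-dimensional complex. Such problems are known to encode general linear equations and to have exponentially large solutions [1, 7]. We borrow this idea. The new difficulty is that the complex must be closed under ancestors and that the $L^2$ norm prescribes its weights.

Sec. 2 relates the estimator to the projection, and Sec. 3 defines the grids. The lower bounds are proved in Sec. 4 and the grading theorem in Sec. 5.

## 2 Density estimation by projection

Let $V$ be a finite-dimensional space of continuous functions on $[0,1]^d$ that contains the constants. Let $P$ be the $L^2$ projection onto $V$, and let $K$ be its kernel. With regularization parameter zero, which is the case used in the consistency analysis of [12], the estimator $\hat f\in V$ is defined by

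$$\langle\hat f,v\rangle=\frac1M\sum_{i=1}^Mv(\boldsymbol x_i)\qquad(v\in V).$$

Thus $\hat f=M^{-1}\sum_iK(\cdot,\boldsymbol x_i)$, and

$$\mathbb E\hat f=Pf,\qquad \operatorname{Var}\hat f(\boldsymbol x)\le\frac{\|f\|_\infty K(\boldsymbol x,\boldsymbol x)}M. \tag{2.1}$$

We write $\|P\|_p$ for the operator norm on $L^p$. By symmetry, $\|P\|_p=\|P\|_{p'}$ for conjugate exponents. The bias satisfies

$$\|f-Pf\|_p\le(1+\|P\|_p)\inf_{v\in V}\|f-v\|_p. \tag{2.2}$$

## 3 Adaptive sparse grids

The nodes of level $0$ are $0$ and $1$. The nodes of level $l\ge1$ are the odd multiples of $2^{-l}$ in $[0,1]$. A node $x$ of level $l(x)$ carries the hat function $\phi_x(t)=\max\{1-2^{l(x)}|t-x|,0\}$. For an integer $k\ge1$ we write

$$y\preceq_kx\quad\text{if}\quad|x-y|\le k\,\bigl(2^{-l(y)}-2^{-l(x)}\bigr).$$

This is a partial order by the triangle inequality. For $k=1$ it says that $y$ is $x$ or a hierarchical ancestor of $x$.

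A *grid* $\Lambda$ is a finite set of $d$-tuples of nodes that contains $\{0,1\}^d$. We call it *$k$-graded* if it is downward closed under $\preceq_k$ in each coordinate, and *admissible* if it is $1$-graded. Admissibility is the usual requirement on adaptive sparse grids [13]. Products and unions of admissible grids are admissible.

We put $N=|\Lambda|$ and call $\ell=\max_{\boldsymbol x\in\Lambda}\sum_jl(x_j)$ the level of $\Lambda$. The space $V(\Lambda)$ is spanned by the functions $\phi_{x_1}\otimes\dots\otimes\phi_{x_d}$ with $\boldsymbol x\in\Lambda$, and $P_\Lambda$ is the projection onto it. For $d=1$ and admissible $\Lambda$, this is the space of all linear splines with knots in $\Lambda$.

We use two facts from [3]. The projection onto linear splines on any partition of an interval has $L^\infty$ norm at most $3$. On a uniform partition of width $\delta$, its kernel is bounded by $C\delta^{-1}2^{-|s-t|/\delta}$.

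On a regular sparse grid, $P_\Lambda$ is a signed sum of $O((\ell+1)^{d-1})$ tensor product projections, so $\|P_\Lambda\|_\infty=O((\ell+1)^{d-1})$. For a general grid, $V(\Lambda)$ lies in the sum of the mutually orthogonal increment spaces with level vectors $|\boldsymbol l|_1\le\ell$. Each of these has a kernel with diagonal at most $4^d2^{|\boldsymbol l|_1}$. The Cauchy–Schwarz inequality and interpolation therefore give

$$K(\boldsymbol x,\boldsymbol x)\le C_d2^\ell(\ell+1)^{d-1},\qquad\|P_\Lambda\|_p\le\bigl(C_d2^\ell(\ell+1)^{d-1}\bigr)^{|1/2-1/p|}. \tag{3.3}$$

## 4 Instability on adaptive sparse grids

We first describe one-sided refinement on an interval. We then treat two dimensions, three dimensions, and smooth densities. Lower bounds pass to higher dimensions by multiplying the grid with $\{0,1\}$ in each new coordinate and using functions that are constant in the new variables.

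**4.1 One-sided refinement** Fix integers $B,R\ge1$ and a finite set of non-negative integers, called *depths*, that contains $0$. For a depth $a$, and for an extra symbol $r$, define the admissible sets

$$Y_a=(2^{-B}\mathbb Z\cap[0,1])\cup\{\tfrac12+2^{-B-i}:1\le i\le a\},\qquad Y_r=Y_0\cup\{\tfrac12-2^{-B-i}:1\le i\le R\}.$$

The depths are ordered as integers. We set $0<r$ and leave $r$ incomparable with the positive depths. The predecessor of an index $a\ne0$ is denoted by $a^-$.

Let $E_a$ be the space of piecewise linear functions with knots in $Y_a$ that are continuous except possibly at $1/2$. Let $K_a\in E_a$ represent the jump $J(v)=v(\frac12+)-v(\frac12-)$ on $E_a$. We define

$$\psi_0=K_0,\qquad\psi_a=K_a-K_{a^-},\qquad\tau_a=\|\psi_a\|_2^2,\qquad\omega_a=\psi_a/\tau_a-\psi_0/\tau_0.$$

LEMMA 4.1. *The following hold for all indices $a$, including $r$.*

1. *The $\psi_a$ are mutually orthogonal, and $\omega_a\in V(Y_a)$.*
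2. *If $v\in V(Y_a)$, then $\langle v,\psi_b\rangle=0$ unless $b\le a$, and $\sum_b\langle v,\psi_b\rangle=0$.*
3. *$2^{B+a}\le\tau_a\le8\cdot2^{B+a}$, with exponent $B+R$ when $a=r$. Moreover, $\|\psi_a\|_p\le6\tau_a^{1-1/p}$ for $1\le p\le\infty$.*

*Proof.* The space $E_a$ is the orthogonal sum of its restrictions to the two halves of $[0,1]$. Hence $K_a=k^+-k^-$, where $k^\pm$ represent the one-sided limits at $1/2$. Passing from $a^-$ to $a$ changes only one half. So $\psi_a$ is supported in the right half for a positive depth, and $\psi_r$ in the left half.

We also have $\psi_a\perp E_{a^-}$, and $V(Y_a)$ is spanned by $V(Y_0)$ and hats supported in one half. This gives the orthogonality statements in 1 and 2. From $\sum_{b\le a}\psi_b=K_a$ we obtain $\sum_b\langle v,\psi_b\rangle=J(v)=0$ and $J(\psi_a)=\tau_a$. The latter shows that $\omega_a$ has no jump.

Suppose the cell next to $1/2$ on one side has length $\delta$. Then $\|k^\pm\|_2^2=\sup_v v(\frac12\pm)^2/\|v\|_2^2$ lies in $[3/\delta,4/\delta]$. The lower bound comes from the half hat on that cell, and the upper bound from arbitrary linear functions on it. The bounds on $\tau_0=\|K_0\|_2^2$ and $\tau_a=\|K_a\|_2^2-\|K_{a^-}\|_2^2$ follow.

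Finally, $\|k^\pm\|_1\le3$ by [3], so $\|\psi_a\|_1\le6$. If $\delta$ is the smallest cell length of $Y_a$, then $\|\psi_a\|_\infty\le2\delta^{-1/2}\|\psi_a\|_2\le2\tau_a$. Interpolation completes the proof. ∎

**4.2 Two dimensions** In the first construction, a fixed amount of mass is reproduced at many places.

THEOREM 4.1. *Let $d\ge2$ and $0<\varepsilon<1$. There are admissible grids with $N\to\infty$ and $\ell\le C_\varepsilon\log^2N$ such that*

$$\|P_\Lambda\|_1=\|P_\Lambda\|_\infty\ge N^{1-\varepsilon}.$$

*Proof.* It suffices to treat $d=2$. Fix $n\ge2$, let $t$ be large, and put $S=nt$ and $D=C_1S$, where $C_1$ is a large absolute integer. We first construct one-dimensional admissible sets $X_0\subset\dots\subset X_S$ and $Z\subset X_S$, and functions $h_s\in V(X_s)$, with these properties:

- (a) $h_s-h_{s-1}\perp V(X_{s-1})$ for $s\ge1$, and $h_S\perp V(Z)$;
- (b) $h_s=v_s+v_s'$ for $s\ge1$, where $v_s\in V(X_{s-1})$, $v'_s\in V(Z)$ and $\|v_s\|_2+\|v'_s\|_2\le C^S$;
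- (c) $\|h_S\|_1\ge\frac14(\kappa n/2)^t$ for an absolute constant $\kappa>0$, and $n^t\le|X_S|\le CSn^t$.

*The rounds.* Start with $Z=\{0,\frac12,1\}$ and $X_0=Z\cup\{\frac12+2^{-i}:2\le i\le D\}$. Let $h_0$ be the linear spline with values $2,-4,9,-10$ at $0,\frac12,\frac34,1$. Direct integration gives $h_0\perp V(Z)$ and $\int_0^{1/2}h_0\phi_{1/2}=-\frac12$.

Some nodes will be *marked*, initially only $1/2$. The cell to the right of a marked node will always have length $2^{-D}$. The cell to its left will have both endpoints in $Z$.

In round $s$ we select some marked nodes and divide the left cell of each into eight equal parts. The new nodes are added to $X_{s-1}$, giving a set $X'$, and also to $Z$. Both sets remain admissible. Let $I$ be interpolation at $X_{s-1}$. On $V(X')$ it is bounded in $L^2$ by an absolute constant, because every old cell is either unchanged or divided into eight equal parts. Define $h_s\in V(X')$ by

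$$\langle h_s,v\rangle=\langle h_{s-1},Iv\rangle\qquad(v\in V(X')).$$

Then $h_s$ is orthogonal to the new hats, $h_s-h_{s-1}\perp V(X_{s-1})$, and $\|h_s\|_2\le C\|h_{s-1}\|_2$. This gives (a), and it gives (b) with $v_s=Ih_s$.

Consider one divided cell. Let $z_0,\dots,z_8$ be its nodes, with $z_8$ the marked one, let $\delta$ be their spacing, and put $y_i=h_s(z_i)$. Orthogonality to the new hats means that

$$y_{i-1}+4y_i+y_{i+1}=0\qquad(1\le i\le7).$$

The integral of $h_s$ against the left half of the nodal hat at $z_i$ is $m_i=\delta(y_{i-1}+2y_i)/6$. If $m_1=0$, the recurrence gives $m_3=2\delta y_1$. So $m_1=m_3=0$ forces all $y_i$ to vanish. Consequently there is an absolute $\kappa\in(0,1]$ with

$$\max\{|m_1|,|m_3|\}\ge\kappa|m_8|. \tag{4.4}$$

Choose $i\in\{1,3\}$ attaining the maximum, and mark $z_i$ as a *child* of $z_8$. Add the nodes $z_i+\delta/2,\ z_i+\delta/4,\dots,z_i+2^{-D}$ to $X'$, but not to $Z$. Doing this in every divided cell gives $X_s$. The left cells of all marked nodes are untouched by this last addition.

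*Growth of the mass.* For a marked node $z$, let $\zeta_z$ be its nodal hat in $V(X_s)$, and put $q(z)=\langle h_s,\zeta_z\rangle$. This number does not change in later rounds. Indeed, (a) preserves the integral against the old hat, and the hat itself changes only by an element of $V(Z)$ that is orthogonal to the new function.

The right cell of $z$ contributes at most $\eta=2^{-D/2}C^S$ to $q(z)$. By (4.4), every child $z'$ of $z$ therefore satisfies $|q(z')|\ge\kappa|q(z)|-2\eta$.

We group the rounds into $t$ generations of $n$ rounds. Throughout one generation we select exactly the nodes marked during the preceding one, starting with $1/2$. If $C_1$ is large, induction gives $|q(z)|\ge\frac14(\kappa/2)^j$ for the $n^j$ nodes marked in generation $j$. Since the nodal hats sum to one, $\|h_S\|_1\ge\sum_z|q(z)|$. Each marked node accounts for $O(D)$ nodes, so (c) follows.

*The grid.* In the second coordinate we use Sec. 4.1 with $B=1$, depths $0,L,\dots,SL$ and $R=(S+1)L$, where $L=C_2S$. Write $Y^s,\psi^s,\tau^s,\omega^s$ for the objects of depth $(S-s)L$, and set

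$$\Lambda=(Z\times Y_r)\cup\bigcup_{s=0}^S(X_s\times Y^s),\qquad F=\sum_{s=0}^Sh_s\otimes\psi^s.$$

We claim that $F\perp V(\Lambda)$. For $u\in V(X_s)$ and $v\in V(Y^s)$, property (a) and Lemma 4.1 give

$$\langle F,u\otimes v\rangle=\langle h_s,u\rangle\sum_{s'\ge s}\langle\psi^{s'},v\rangle=0.$$

For $u\in V(Z)$ and $v\in V(Y_r)$, only the term $s=S$ can contribute, and $\langle h_S,u\rangle=0$.

For $s\ge1$, property (b) shows that $V(\Lambda)$ contains

$$\begin{aligned}u_s&=\tau^s\bigl(h_s\otimes\omega^s-v_s\otimes\omega^{s-1}-v'_s\otimes\omega_r\bigr)\\&=h_s\otimes\psi^s-\frac{\tau^s}{\tau^{s-1}}\,v_s\otimes\psi^{s-1}-\frac{\tau^s}{\tau_r}\,v'_s\otimes\psi_r .\end{aligned}$$

Let $f=F-\sum_{s\ge1}u_s$. Then $f-P_\Lambda f=F$. The terms $h_s\otimes\psi^s$ with $s\ge1$ cancel in $f$, so

$$\|f\|_1\le6\|h_0\|_1+C\,S\,C^S2^{-L},$$

which is bounded by an absolute constant if $C_2$ is large. Integrating $F$ in the second variable against the bounded function $\psi^S/\tau^S$ gives $h_S$. Hence $\|F\|_1\ge\|h_S\|_1/6$, and

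$$1+\|P_\Lambda\|_1\ge c\,(\kappa n/2)^t .$$

Finally, $n^t\le N\le CS^3n^t$ and $\ell\le CS^2$. We choose $n$ with $\kappa n/2\ge n^{1-\varepsilon/2}$ and let $t\to\infty$. ∎

We note that $\|P_\Lambda\|_1$ is the supremum of $\|P_\Lambda f\|_1$ over densities $f$, and that $\int P_\Lambda f=1$. By Jensen's inequality, each sufficiently large grid of the theorem therefore has a density for which the expected negative mass of $\hat f$ is at least $N^{1-\varepsilon}/3$, for every sample size.

**4.3 Three dimensions** We now use Sec. 4.1 on three axes, each with its own set of depths. For an index triple $t$, let $\psi_t$ and $\omega_t$ be the tensor products and let $\tau_t$ be the product of the three weights. A downward closed set $\mathcal D$ of triples defines the admissible grid

$$\Lambda=\bigcup_{t\in\mathcal D}Y_{t_1}\times Y_{t_2}\times Y_{t_3}.$$

A *cycle* is an array supported on $\mathcal D$ whose sum along every coordinate line is zero.

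LEMMA 4.2. *For $f\in L^2$, the array $j_t=\langle P_\Lambda f,\psi_t\rangle$ is the cycle that minimizes $\sum_{t\in\mathcal D}(j_t-\langle f,\psi_t\rangle)^2/\tau_t$.*

*Proof.* It is a cycle by part 2 of Lemma 4.1. Let $z$ be any cycle. Its vanishing line sums allow us to replace $\psi_a/\tau_a$ by $\omega_a$ in one coordinate after another. Thus

$$\sum_tz_t\psi_t/\tau_t=\sum_tz_t\omega_t\in V(\Lambda).$$

Orthogonality of $P_\Lambda f-f$ to these functions gives the normal equations. ∎

The next lemma provides a set $\mathcal D$ on which the minimizing cycle almost doubles $n$ times.

LEMMA 4.3. *Let $1<\theta<2$. For all $B\ge1$ and $n\ge3$ there are a set $\mathcal D$, with $R$ and all depths at most $C_\theta n$, and triples $s_0=(0,0,0)$, $s_1$ and $e$ in $\mathcal D$ with $\tau_e\le C_\theta4^n\tau_{s_1}$, such that the following holds. Let $s\in\{s_0,s_1\}$. Suppose $\langle f,\psi_t\rangle=\delta_{ts}$ for the triples $t\in\mathcal D$ that do not contain $r$, and $|\langle f,\psi_t\rangle|\le2^n$ for the others. Then*

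$$|\langle P_\Lambda f,\psi_e\rangle|\ge\theta^n/5-1.$$

*Proof. Step 1: the triples.* Let $g\ge16$ be a large integer depending only on $\theta$, and let $U=12g(n+1)$. The following depths are called *active*, where $1\le i\le n$:

- on the first axis, $a_0=0$, $a_i=3U+gi$ and $a'_i=U+3gi$;
- on the second axis, $b_i=3U-2gi$ and $b'_i=7U-2gi$;
- on the third axis, $c_i=7U-(g-2)i$.

We call the subscript the *stage* of the depth. Depths on different axes are regarded as distinct. The *generators* are

$$e_{i,1}=(a_{i-1},b_i',*),\quad e_{i,2}=(a_i',b_i',*),\quad e_{i,3}=(a_i',b_i,c_i),\quad e_{i,4}=(a_i,b_i,*),\quad e_{i,5}=(a_i,U,c_i),$$

together with $e=e_{n+1,1}=(a_n,2U,*)$. Each star is chosen so that the coordinates of $e_{i,k}$ sum to $11U+2i$; the triples without a star also have this sum. The stars are

| generator | $e_{1,1}$ | $e_{i,1}$, $2\le i\le n$ | $e_{i,2}$ | $e_{i,4}$ | $e_{n+1,1}$ |
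|---|---|---|---|---|---|
| star | $4U+2g+2$ | $U+g+(g+2)i$ | $3U-(g-2)i$ | $5U+(g+2)i$ | $6U-(g-2)n+2$ |

The *passive* depths are $0,U,2U$ on the second axis, and $0$ and the stars on the third. Every depth is within $U/4$ of a multiple of $U$, and different families on one axis belong to different multiples. Consequently:

- on each axis, all passive depths lie below all active ones;
- distinct depths on one axis differ by at least $g/2$;
- active depths on one axis with stages $i,i'$ differ by at least $\frac g2|i-i'|$.

Let $\mathcal D_0$ consist of all triples of depths that lie below a generator. We obtain $\mathcal D$ by adding the triples that arise from $\mathcal D_0$ when one coordinate is replaced by $r$, and the triples $(r,b,r)$ and $(r,r,c)$ with $b$ and $c$ passive. This set is downward closed. Let $s_1$ be $e_{2,2}$ with $a'_2$ replaced by $a'_1$. Part 3 of Lemma 4.1 gives $\tau_e\le C_\theta4^n\tau_{s_1}$.

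An array $j$ on $\mathcal D_0$ has a unique extension with vanishing line sums to all triples. Its value at a triple containing $r$ is, up to sign, the sum of $j$ over the coordinates that equal $r$. This extension is supported on $\mathcal D$ if and only if

$$\sum_{t\in\mathcal D_0,\ t\ni v}j_t=0\qquad\text{for every active depth }v. \tag{4.5}$$

So the cycles correspond to the arrays on $\mathcal D_0$ that satisfy (4.5).

*Step 2: a reduced problem.* Let $j^*$ minimize $Q_0(j)=\sum_{t\in\mathcal D_0}(j_t-\delta_{ts})^2/\tau_t$ subject to (4.5), and put $\rho_t=j^*_t-\delta_{ts}$. There are Lagrange multipliers $\pi(v)$ such that

$$\rho_t=\tau_t\sum_{v\in t\text{ active}}\pi(v).$$

Define

$$\Theta=\max_{i,k}|\rho_{e_{i,k}}|\,\theta^{-i},\qquad\sigma_i=2^{3B+11U+2i},\qquad\eta_i=\Theta\,\theta^i/\sigma_i .$$

The multipliers of $e_{i,k}$ sum to at most $\eta_i$ in absolute value. In particular, $|\pi(a_n)|\le\eta_{n+1}$. Using $e_{i,4}$ and $e_{i,5}$, and then $e_{i,3}$, $e_{i,2}$ and $e_{i,1}$, we bound each of $|\pi(b_i)|$, $|\pi(c_i)|$, $|\pi(a'_i)|$, $|\pi(b'_i)|$ and $|\pi(a_{i-1})|$ by $2|\pi(a_i)|+5\eta_i$. Since $2\eta_{i+1}/\eta_i=\theta/2<1$, summation gives

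$$|\pi(v)|\le C_\theta\,\eta_i\qquad\text{for }v\text{ of stage }i. \tag{4.6}$$

Here $C_\theta$ does not depend on $g$.

Next we bound the triples that are not generators. Let $t\in\mathcal D_0$ be one of them, and suppose it contains a given active $v$ of stage $i$. It lies below some $e_{i',k}$, and their coordinate sums differ by some $\Delta\ge g/2$. Every active coordinate of $t$ lies below an active coordinate of $e_{i',k}$, so its stage differs from $i'$ by at most $1+2\Delta/g$. Also $\tau_t\le C2^{-\Delta}\sigma_{i'}$. With (4.6) and $g\ge16$ we obtain

$$|\rho_t|\le C_\theta\,\Theta\,\theta^i\,2^{-\Delta}16^{2\Delta/g}\le C_\theta\,\Theta\,\theta^i\,2^{-\Delta/2}.$$

For given $v$ and $\Delta$ there are $O(\Delta^3)$ such triples. Hence

$$\sum_{t\ni v,\ t\text{ not a generator}}|\rho_t|\le\epsilon\,\Theta\,\theta^i, \tag{4.7}$$

where $\epsilon\to0$ as $g\to\infty$, uniformly in $n$ and $B$.

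*Step 3: growth.* Put $x_i=\rho_{e_{i,1}}$, and write $\approx$ for equality up to $C\epsilon\Theta\theta^i$ with an absolute $C$. For $3\le i\le n$, we apply (4.5) and (4.7) at $b'_i,a'_i,b_i,c_i,a_i$ in turn. This gives

$$\rho_{e_{i,2}}\approx-x_i,\qquad\rho_{e_{i,3}}\approx x_i,\qquad\rho_{e_{i,4}}\approx\rho_{e_{i,5}}\approx-x_i,\qquad x_{i+1}\approx2x_i. \tag{4.8}$$

In the first two stages the same computation applies, except that $\sum_{t\ni v}\rho_t=-1$ when $v\in s$. For $s=s_0$ it gives $(x_1,x_2,x_3)\approx(-1,-2,-4)$. For $s=s_1$ it gives $(x_1,x_2,x_3)\approx(0,-2,-2)$. In both cases the values on the generators $e_{1,k}$ and $e_{2,k}$ are at most $2+C\epsilon\Theta$ in absolute value.

Let $X=\max_{3\le i\le n+1}|x_i|\theta^{-i}$. We have shown that

$$\Theta\le X+2+C\epsilon\Theta,\qquad2\le8X+C\epsilon\Theta .$$

For small $\epsilon$ it follows that $\Theta\le10X$ and $X\ge1/5$. Suppose the maximum defining $X$ were attained at some $i\le n$. Then (4.8) would give

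$$|x_{i+1}|\ge(2-10C\epsilon)X\theta^i>X\theta^{i+1}$$

once $g$ is large, which is impossible. Therefore $|j^*_e|=|x_{n+1}|\ge\theta^{n+1}/5$.

*Step 4: the triples containing $r$.* By Lemma 4.2, the array $j_t=\langle P_\Lambda f,\psi_t\rangle$ minimizes $Q_0+Q_1$ among cycles, where $Q_1$ collects the terms from $\mathcal D\setminus\mathcal D_0$. By the Pythagorean theorem,

$$(j_e-j_e^*)^2/\tau_e\le Q_0(j)-Q_0(j^*)\le Q_1(j^*).$$

From $Q_0(j^*)\le Q_0(0)=1/\tau_s$ we see that all entries of $j^*$ and of its extension are at most $2^{CU}$ in absolute value, with $C$ independent of $B$ and $R$. Hence $\tau_eQ_1(j^*)\le2^{C'U-R}$. Choosing $R=\lceil C'U\rceil$ gives $|j_e-j_e^*|\le1$. ∎

THEOREM 4.2. *Let $d\ge3$ and $p\in[1,\infty]$ with $p\ne2$. There are $\gamma>0$ and admissible grids with $\ell\to\infty$ and $N\le C_d\ell^3$ such that*

$$\|P_\Lambda\|_p\ge2^{\gamma\ell}.$$

*Proof.* We may assume $d=3$ and, by duality, $p>2$. Choose $\theta\in(4^{1/p},2)$. Apply Lemma 4.3 with $B=1$ and $f=\psi_{s_1}/\tau_{s_1}$. Lemma 4.1 gives $\|f\|_p\le C\tau_{s_1}^{-1/p}$ and $\|\psi_e\|_{p'}\le C\tau_e^{1/p}$. By Hölder's inequality,

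$$\|P_\Lambda\|_p\ge c\,(\theta^n/5-1)(\tau_{s_1}/\tau_e)^{1/p}\ge c_\theta\,(\theta\,4^{-1/p})^n$$

for large $n$. We have $n\le\ell\le C_\theta n$, and each axis carries at most $2\ell+3$ nodes. ∎

By (3.3), Theorem 4.2 is optimal up to the value of $\gamma$.

**4.4 Smooth densities** The triple $s_0$ involves only the background grid $Y_0^3$. It can therefore be excited by a fixed smooth function.

THEOREM 4.3. *Let $d\ge3$. There are $\gamma>0$, a density $f\in C^\infty([0,1]^d)$ with $\frac12\le f\le\frac32$, and admissible grids $\Lambda_1\subset\Lambda_2\subset\cdots$ whose union contains all dyadic points, such that their sizes $N_i$ and levels $\ell_i$ satisfy $N_i\le\ell_i^4$ and*

$$\min P_{\Lambda_i}f\le-2^{\gamma\ell_i}.$$

*For the unregularized estimator $\hat f_i$ on $\Lambda_i$ with $M_i=4^{\ell_i}$ samples, we have*

$$\mathbb E\|\hat f_i-f\|_2^2\to0,\qquad\Pr\bigl(\min\hat f_i\le-\tfrac12M_i^{\gamma/2}\bigr)\to1.$$

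*Proof.* On $[0,\frac12)$, the function $\psi_0$ is a nonzero linear spline that is orthogonal to all nodal hats except the one at $1/2$. Its nodal values therefore satisfy $2y_0+y_1=0$ and $y_{i-1}+4y_i+y_{i+1}=0$. They are nonzero and alternate in sign, so $\psi_0$ is not constant on any subinterval.

It follows that, for each $B$, the functional $q\mapsto\langle q,\psi_0\rangle$ is nonzero on the Fréchet space of smooth functions with mean zero and support in $[\frac18,\frac38]$. By Baire's theorem, one such $q$ has $\beta_B=\langle q,\psi_0\rangle\ne0$ for all $B\geq1$. We normalize it by $\|q\|_\infty=1$. Its support gives $\langle q,\psi_a\rangle=0$ for all positive depths $a$.

Put $G=q\otimes q\otimes q$. For fixed $B$ and large $n$, the function $G/\beta_B^3$ satisfies the hypotheses of Lemma 4.3 with $s=s_0$ and $\theta=3/2$. Since $\|\psi_e\|_1\le6^3$,

$$\|P_\Lambda G\|_\infty\ge6^{-3}|\beta_B|^3\bigl((3/2)^n/5-1\bigr).$$

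In any further coordinates we use the grid $Y_0$ and let $G$ be constant. Then $n\le\ell\le dB+Cn$. For all sufficiently large $n$, depending on $B$, we thus have $N\le\ell^4$ and $\|P_\Lambda G\|_\infty\ge2(2^{\gamma\ell}+1)$, where $\gamma>0$ does not depend on $B$.

We choose such grids successively, each time taking $B$ larger than the level of the previous grid. They are then nested and exhaustive. Because $P_\Lambda1=1$, one of the two densities $1\pm G/2$ satisfies the claimed inequality on each grid. We pass to a subsequence with a fixed sign.

Finally,

$$\mathbb E\|\hat f_i-f\|_2^2\le\|f-P_{\Lambda_i}f\|_2^2+\tfrac32N_i/M_i\to0.$$

At a point where $P_{\Lambda_i}f$ is minimal, the variance of $\hat f_i$ tends to zero by (2.1) and (3.3). Chebyshev's inequality gives the last statement. ∎

## 5 Graded sparse grids

The grids of Sec. 4 are deeply refined on one side of a hyperplane and coarse on the other. Grading excludes this. Our proof uses truncated prewavelets, in the spirit of the approximate wavelets of Vassilevski and Wang [15].

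THEOREM 5.1. *For every $d$ there are $k=k(d)$ and $C_d$ such that every $k$-graded grid of level $\ell$ satisfies*

$$\|P_\Lambda\|_p\le C_d(\ell+1)^d\qquad(1\le p\le\infty).$$

*Every admissible grid with $N$ points is contained in a $k$-graded grid of the same level with at most $(k+1)^dN$ points.*

*Proof.* For the second statement, take the downward closure under $\preceq_k$. This does not increase the level. Let $\boldsymbol y\preceq_k\boldsymbol x\in\Lambda$. The point $\boldsymbol x$ has an ancestor $\boldsymbol y'\in\Lambda$ with the same level vector as $\boldsymbol y$, and $|y_j-y'_j|<(k+1)2^{-l(y_j)}$ for all $j$. Given $\boldsymbol y'$, there are at most $k+1$ choices for each $y_j$.

For the first statement, it suffices to treat $p=\infty$, by duality and interpolation.

*A local basis.* Let $V_l$ be the space of linear splines on the uniform mesh of width $2^{-l}$. For a node $x$ of level $l\ge1$, let $w_x$ be $\phi_x$ minus its projection onto $V_{l-1}$. Put $\rho_x(t)=2^{-2^l|t-x|/4}$. By [3], this projection is bounded by $C\rho_x^2$.

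Fix an integer $m\ge1$ and let $\epsilon=2^{-m/4}$. Set the nodal values of the projection to zero at distance more than $m2^{-l}$ from $x$. Then restore its integral by adding a multiple of the nodal hat of $V_{l-1}$ at $x-2^{-l}$. Subtracting the result from $\phi_x$ gives a function

$$\chi_x=w_x+e_x,\qquad e_x\in V_{l-1},\qquad\int e_x=0,\qquad|e_x|\le C\epsilon\rho_x .$$

At level $0$ we put $\chi_x=w_x=\phi_x$. In all cases $|\chi_x|\le C\rho_x$ and $|\chi'_x|\le C2^l\rho_x$. The primitive $E_x(t)=\int_0^te_x$ vanishes at $0$ and $1$ and satisfies $|E_x|\le C\epsilon2^{-l}\rho_x$.

The function $\chi_x-\phi_x\in V_{l-1}$ vanishes beyond distance $(m+3)2^{-l}$ from $x$. Its hierarchical coefficient at a node $y$ of level $l'<l$ can therefore be nonzero only if

$$|x-y|\le(m+3)2^{-l}+2^{-l'}\le(m+5)(2^{-l'}-2^{-l}).$$

Take $k=m+5$. Then the tensor products $\chi_{\boldsymbol x}$ with $\boldsymbol x\in\Lambda$ arise from the hats by a triangular transformation with unit diagonal. They form a basis of $V(\Lambda)$ for every $k$-graded $\Lambda$.

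*The Gram matrix.* Define

$$A(x,y)=2^{l(x)}\langle\chi_x,\chi_y\rangle,\qquad A_0(x,y)=2^{l(x)}\langle w_x,w_y\rangle.$$

The matrix $A_0$ vanishes between different levels. If $l(x)>l(y)$, then $\langle\chi_x,\chi_y\rangle=\langle e_x,\chi_y\rangle=-\langle E_x,\chi'_y\rangle$. Using this identity for different levels, and the bound on $e_x$ for equal levels, we find

$$|A(x,y)-A_0(x,y)|\le C\epsilon\,2^{-|l(x)-l(y)|}\,2^{l(x)}\!\int\rho_x\rho_y .$$

The functions $\rho_y$ of one level have a bounded sum, and $\int\rho_x\le C2^{-l(x)}$. In the maximum row sum norm we obtain $\|A-A_0\|\le C\epsilon$ and $\|A_0\|\le C$. Hence $\|A^{\otimes d}-A_0^{\otimes d}\|\le C_d\epsilon$, and the same bound holds for the principal submatrices indexed by $\Lambda$.

Each diagonal block of $A_0$ is symmetric, with entries that decay exponentially in the lattice distance. Its spectrum lies in a fixed interval $[c,C]$ with $c>0$. To see the lower bound, let $v=\sum_{l(x)=l}\alpha_xw_x\in V_l$ with $l\ge1$. Then

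$$\alpha_x=v(x)-\tfrac12\bigl(v(x-2^{-l})+v(x+2^{-l})\bigr),$$

so $\sum\alpha_x^2\le C2^l\|v\|_2^2$.

These properties pass to tensor products and principal submatrices. They imply uniform exponential decay of the inverses [10]. Indeed, conjugation with the weights $\exp(\delta|\boldsymbol i-\boldsymbol i_0|)$ changes such a block by $O(\delta)$ in the spectral norm, and so preserves a uniform bound on its inverse for small $\delta$.

Thus the restriction of $A_0^{\otimes d}$ to $\Lambda$ has an inverse with row sums at most $C_d$. We now fix $m=m(d)$ so large that a Neumann series gives the same conclusion for $A^{\otimes d}$.

*The bound.* Write $P_\Lambda f=\sum_{\boldsymbol x\in\Lambda}\alpha_{\boldsymbol x}\chi_{\boldsymbol x}$. The coefficients solve the system with the restriction of $A^{\otimes d}$ and right-hand side $2^{\sum_jl(x_j)}\langle f,\chi_{\boldsymbol x}\rangle$. This right-hand side is bounded by $C_d\|f\|_\infty$, and therefore so are the coefficients. The functions $|\chi_{\boldsymbol x}|$ with one level vector have a bounded sum, and there are at most $(\ell+1)^d$ level vectors. ∎

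We note that (2.2) now gives, on every $k(d)$-graded grid and for every bounded density $f$,

$$\min\mathbb E\hat f\ge-C_d(\ell+1)^d\inf_{v\in V(\Lambda)}\|f-v\|_\infty .$$

This is the control of negative values by the approximation error that is expected in [12], here for the mean of the unregularized estimator.

## 6 Conclusions

Closure under hierarchical ancestors does not make the $L^2$ projection onto piecewise multilinear sparse grids stable. In every dimension $d\ge2$, its $L^1$ and $L^\infty$ norms can exceed every power of the level. For $d\ge3$ the growth can be exponential in each $L^p$ with $p\ne2$, and it can produce large negative values for a smooth positive density. Grading reduces the norms to $O((\ell+1)^d)$ and costs a dimension-dependent factor in the number of points.

Three questions remain open: the worst-case growth in two dimensions, the smallest grading parameter that suffices, and whether refinement driven by the hierarchical coefficients can lead to unstable grids.
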